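# Universal Prediction of Stationary Sources: An Eigenvalue Formula and the Price of Dropping Exchangeability

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the prediction of one letter of an arbitrary stationary source on a finite alphabet, when the Kullback–Leibler risk is compared with that of the best element of a model. The source need not be mixing or belong to the model. For every memoryless model, the largest eigenvalue of an explicit matrix of maximized likelihoods gives the minimax excess risk, up to a factor two in the sample size. The formula extends to finite-memory models with an additive term, which is finite when their probabilities are bounded below. If a memoryless model has excess risk at most $c/n$ on exchangeable samples of each size $n\le N$, with $c\ge2$, we deduce that its excess risk on stationary sources is $O(c\log c/N)$, whatever the alphabet size. The factor $\log c$ cannot be removed. For context trees we construct an estimator that satisfies an oracle inequality with leading constant one for every stationary process. For a given tree and alphabet, its parameter cost is of optimal order under each stationary law of the contexts, regarded as covariates, again up to a factor two in the sample size.**

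***Index Terms*—Context trees, exchangeability, minimax risk, oracle inequality, Shtarkov sum, stationary source, universal prediction.**

## I. Introduction

SUPPOSE that we have read $N-1$ letters of a text and must give a probability distribution for the next one. We have a model $\mathcal F$, for instance a family of variable-length Markov chains, but no reason to believe that it contains the source $P$. We therefore look for an estimator $q$ such that

$$R_P(q)\le \inf_{f\in\mathcal F}R_P(f)+\frac{c_N}{N},\tag{1}$$

where $R_P$ is the conditional Kullback–Leibler risk and $c_N$ is as small as possible.

Two routes to (1) are known. The first goes through universal coding. Averaging the successive predictions of a universal code, such as those of [2], [3], gives (1) for every stationary source, with $c_N$ equal to the redundancy of the code [4], [5]. For a model with $d$ parameters this is of order $d\log N$. The second route assumes that the observations are exchangeable. Building on Catoni's aggregation methods [6], Vert [1] obtained in this way a $c_N$ of order $d$, simultaneously for all context trees. Fogel and Feder [7] study the corresponding minimax problem, and Compton *et al.* [8] remove the logarithm for mixture models when the data are independent and the model is correct.

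The successive windows of a text, however, are not exchangeable. The experiments of [1] meet the hypothesis by drawing windows at random from a fixed text. Some loss must occur without it: Han, Jana, and Wu [4] proved that the factor $\log N$ is necessary for stationary Markov chains with at least three states (see [9] for two states). They recover the rate $d/N$ for reversible chains in the model whose spectral gap is large enough. The oracle inequalities for context trees in [10], [11] use mixing conditions. That of [12] does not, but it concerns total variation and has logarithmic factors.

In this paper we determine what stationarity alone allows.

1. For a memoryless model, arrange the square roots of the maximized likelihoods in a matrix indexed by the two halves of the sample. Shtarkov's theorem [2] says that the cost of coding is given by the Frobenius norm of this matrix. We show that the cost of prediction is given by its *operator norm* (Theorem 1). A version with memory shows that Markov models with transition probabilities bounded below satisfy (1) with $c_N$ bounded, for all stationary sources (Corollary 1).
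2. For every memoryless model, replacing exchangeability by stationarity multiplies the constant $c$ in (1) by at most $O(\log c)$. This is sharp (Theorem 2).
3. For context trees, the price of dependence is determined by the visit counts of the nodes alone. It is the *increase* of their expected coding cost between the sample sizes $N/2$ and $N$ (Theorems 3 and 4). Up to constants, this one bound contains both the coding bound and the bound of [1] for aggregated Laplace estimators.

Section II sets up the framework. The eigenvalue formula is proved in Section III and applied to the comparison with exchangeable samples in Section IV. Section V constructs the estimator for context trees, and Section VI gives the corresponding lower bound.

## II. Definitions and Framework

Let $\mathcal A$ be an alphabet of finite size $a\ge2$, let $D\ge0$ be an integer, and let $\mathcal X=\mathcal A^D$. Logarithms are natural. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy. The constants $C,C_1,C_2$ are absolute; in particular, they do not depend on $a$.

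### A. Statistical Framework

A *model* $\mathcal F$ is a nonempty closed set of conditional distributions $f(y\,|\,x)$ of a letter given a context $x\in\mathcal X$. It is *memoryless* if $D=0$. Let $Z_t=(X_t,Y_t)$ be a stationary process on $\mathcal X\times\mathcal A$, with law $P$. An estimator $q$ of size $N$ maps $(Z_1^{N-1},X_N)$ to a distribution on $\mathcal A$. Its excess risk is

$$\Delta_P(q,f)=R_P(q)-R_P(f)=\boldsymbol E_P\log\frac{f(Y_N\,|\,X_N)}{q(Y_N\,|\,X_N;Z_1^{N-1})}.$$

We only consider pairs $(P,f)$ such that $f(Y_N|X_N)>0$ almost surely, since $R_P(f)=\infty$ otherwise.

A *source* is a stationary process $(Y_t)_{t\in\mathbb Z}$, with contexts $X_t=Y_{t-D}^{t-1}$. The minimax excess risk is

$$r_N=\inf_q\ \sup_{P,\ f\in\mathcal F}\Delta_P(q,f),$$

where $P$ ranges over all sources and $q$ uses only $Y_1^{N-1}$. This sequence is nonincreasing, because an estimator can ignore the oldest letters.

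For a memoryless model, let $e_N$ be the same quantity with $P$ ranging over the exchangeable laws on $\mathcal A^N$. The periodic repetition of an exchangeable sample is stationary, so $e_N\le r_N$.

### B. Tree Models

We use the trees of [1]. A tree $\mathcal S$ is a nonempty set of strings of length at most $D$ that is closed under taking suffixes. It may be incomplete. Let $s(x)$ be the longest suffix of $x$ in $\mathcal S$. A parameter $\theta$ assigns a distribution $\theta_s$ on $\mathcal A$ to each node, and $P_{\mathcal S,\theta}(y|x)=\theta_{s(x)}(y)$. The dimension of the model is $d(\mathcal S)=(a-1)|\mathcal S|$.

Let $\pi$ be the law of the random tree in which each of the $a$ possible children of a node of depth less than $D$ is present independently with probability $1/a$. A tree $\mathcal S$ has $|\mathcal S|-1$ present children and at most $(a-1)|\mathcal S|+1$ absent ones. Hence, as for the prior used in [1],

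$$\log\frac1{\pi(\mathcal S)}\le|\mathcal S|(1+\log a).\tag{2}$$

### C. From Blocks to Letters

Our estimators encode a block of $m$ letters given the preceding block, and then average. The averaging step is that of the progressive mixture [6], [13], in the shifted form used in [4].

*Lemma 1:* For $1\le j\le m$ let $Q_j$ be an estimator of size $m+j$, and put $Q=\prod_{j=1}^mQ_j(Y_{m+j}|X_{m+j};Z_1^{m+j-1})$. Define an estimator of size $2m$ by

$$q(y\,|\,x;z_1^{2m-1})=\frac1m\sum_{j=1}^mQ_j(y\,|\,x;z_{m-j+1}^{2m-1}).$$

Then, for every stationary $P$,

$$\Delta_P(q,f)\le\frac1m\boldsymbol E_P\log\frac{\prod_{t=m+1}^{2m}f(Y_t|X_t)}{Q}.$$

*Proof of Lemma 1:* Apply the concavity of the logarithm to the average. Then shift time by $m-j$ in the $j$th expectation. □

## III. The Minimax Risk as an Eigenvalue

Let $m\ge\max(D,1)$. For $u,v\in\mathcal A^m$, let $f(v|u)$ be the probability under $f$ that the block $v$ follows the block $u$. Define the symmetric nonnegative matrix

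$$T_m(u,v)=\max_{f\in\mathcal F}\sqrt{f(v\,|\,u)\,f(u\,|\,v)},$$

and let $\lambda_m$ be its largest eigenvalue, which is also its operator norm.

Let $b\in[0,\infty]$ be the smallest number such that $f(v|u)\le e^bf(v|u')$ for all $f\in\mathcal F$ and all blocks $u,u',v$. For a memoryless model $b=0$. If all probabilities $f(y|x)$ are at least $\delta$, then $b\le D\log(1/\delta)$.

*Theorem 1:* For every model,

$$\frac{\log\lambda_m}{m}\le r_{m+1}.$$

If $b<\infty$, then also

$$r_{2m}\le\frac{\log\lambda_m+b/2}{m}.$$

In particular, every memoryless model satisfies $r_{2m}\le m^{-1}\log\lambda_m\le r_{m+1}$.

*Remark 1:* For a memoryless model and $0<\varepsilon<r_1$, let $m(\varepsilon)$ be the first $m$ with $\log\lambda_m\le\varepsilon m$. The first $N$ with $r_N\le\varepsilon$ then lies between $m(\varepsilon)+1$ and $2m(\varepsilon)$. In comparison, the minimax regret for coding $2m$ letters is $\log\sum_{u,v}T_m(u,v)^2$ by [2], and involves all the eigenvalues.

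*Remark 2:* Both halves of the proof use the Markov chain attached to a nonnegative matrix by its Perron eigenvector, a construction due to Shannon and Parry [14].

*Proof of Theorem 1:* Write $T=T_m$. For the upper bound, fix $\lambda>\lambda_m$ and let $w=\sum_{k\ge0}\lambda^{-k}T^k\mathbf 1$. Then $w\ge\mathbf1$ and $Tw\le\lambda w$. There is therefore a transition matrix $Q$ with

$$Q(v\,|\,u)\ge\frac{T(u,v)\,w(v)}{\lambda\,w(u)}.$$

Let $U_0,U_1,U_2$ be consecutive blocks of a source, and let $\ell=\boldsymbol E\log f(U_2|U_1)$. Since $f(U_1|U_2)\ge e^{-b}f(U_1|U_0)$, stationarity gives

$$\boldsymbol E\log T(U_1,U_2)\ge\ell-b/2.$$

It also gives $\boldsymbol E\log w(U_2)=\boldsymbol E\log w(U_1)$. Hence

$$\ell-\boldsymbol E\log Q(U_2|U_1)\le\log\lambda+b/2.$$

Factorize $Q$ letter by letter, apply Lemma 1, and let $\lambda$ decrease to $\lambda_m$.

For the lower bound we may assume $\lambda_m>0$. Let $w$ now be a nonnegative unit eigenvector for $\lambda_m$, and draw $(U,V)$ from the symmetric law $w(u)T(u,v)w(v)/\lambda_m$. Both marginals equal $w^2$, so

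$$H(V\,|\,U)=\log\lambda_m-\boldsymbol E\log T(U,V).\tag{3}$$

For $(u,v)$ in the support, let $P_{uv}$ be the periodic source $\cdots uvuv\cdots$ with a uniformly distributed phase. Let $f_{uv}$ attain the maximum in $T(u,v)$.

Take an estimator $q$ of size $m+1$. Let $q(v|u)$ be the product of the probabilities that it gives to the letters of $v$, each predicted from the $m$ letters before it in $uv$. This is a probability distribution in $v$, and

$$m\,\Delta_{P_{uv}}(q,f_{uv})=\log T(u,v)-\tfrac12\log q(v|u)-\tfrac12\log q(u|v).$$

By symmetry, the mean of the right-hand side is $\boldsymbol E\log T(U,V)-\boldsymbol E\log q(V|U)$. Since $-\boldsymbol E\log q(V|U)\ge H(V|U)$, this is at least $\log\lambda_m$ by (3). □

The next result shows that the $\log N/N$ lower bound of [4] requires transition probabilities close to zero in the *model*, however badly the source behaves.

*Corollary 1:* Fix $a$, $D$, and $0<\delta\le1/a$. For the model of all $f$ with $f(y|x)\ge\delta$, the sequence $Nr_N$ is bounded.

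*Proof of Corollary 1:* View conditional distributions as points of a Euclidean affine space of dimension $d=(a-1)a^D$. Fix a block $u_0$ and put $g_f(v)=\sqrt{f(v|u_0)}$. Then $T_m(u,v)\le e^b\max_fg_f(u)g_f(v)$.

Let $\xi$ be uniform on the centered $d$-dimensional ball $B$ of radius $\delta/(2\sqrt m)$. Jensen's inequality, with $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, gives

$$\boldsymbol E\,g_{f+\xi}(u)g_{f+\xi}(v)\ge e^{-1/4}g_f(u)g_f(v).$$

Thus $T_m$ is bounded entrywise by $e^{b+1/4}\mathrm{vol}(B)^{-1}\int g_fg_f^{\top}df$, where the integral is over the $f$ with all probabilities at least $\delta/2$. The matrix $\int g_fg_f^{\top}df$ has the same norm as the integral operator with kernel $\langle g_f,g_{f'}\rangle$. This norm is at most $\sup_f\int\langle g_f,g_{f'}\rangle\,df'$.

From any context, each string of length $D$ has probability at least $(\delta/2)^D$ under both $f$ and $f'$. The affinity $\sum\sqrt{ff'}$ over $D+1$ steps is therefore at most $1-\kappa\|f-f'\|^2$, with $\kappa=(\delta/2)^D/8$. It follows that

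$$\langle g_f,g_{f'}\rangle\le\exp\big(-\kappa\lfloor m/(D+1)\rfloor\,\|f-f'\|^2\big).$$

The integral of this bound is $O(m^{-d/2})$, which is the order of $\mathrm{vol}(B)$. So $\lambda_m$ is bounded, and Theorem 1 applies. □

## IV. From Exchangeable Samples to Stationary Sources

In this section the model is memoryless and otherwise arbitrary. The alphabet may be much larger than the sample.

*Theorem 2:*

a) Let $c\ge2$. If a memoryless model satisfies $e_n\le c/n$ for all $n\le N$, then

$$r_N\le C\,\frac{c\log c}{N}.$$

b) For every power of two $c\ge256$ and every $N>c$, there is a memoryless model on a finite alphabet with $e_n\le c/n$ for all $n$ and $r_N\ge c\log c/(11N)$.

*Remark 3:* Passing through universal coding would give the order $c\log N/N$, by (6) below. The point of a) is that the loss does not depend on $N$.

For a), the case $N=1$ is immediate since $r_1=e_1$. Let $m=\lfloor N/2\rfloor\ge1$. By Theorem 1, it suffices to show that $\log\lambda_m=O(c\log c)$. We shall prove that small Hellinger balls of the model are cheap to encode, and that distant balls make almost orthogonal contributions to $T_m$.

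For a word $y$ write $f(y)=\prod_if(y_i)$. For nonempty $G\subset\mathcal F$, let

$$L_G(y)=\sup_{f\in G}f(y),\qquad S_n(G)=\sum_{y\in\mathcal A^n}L_G(y).$$

The Shtarkov sum $S_n(G)$ is at least one and is nondecreasing in $n$. We also write $f[t]=\sum_{y\in\mathcal A}f(y)t(y)$ and $h(f,g)=\|\sqrt f-\sqrt g\|_2$. A *ball* is a closed ball of $(\mathcal F,h)$.

### A. Two Lemmas on Shtarkov Sums

*Lemma 2:* Assume the hypothesis of a), and let $1\le j\le n\le N$. If $Y_1^n$ has law $Q=L_G/S_n(G)$, then

$$\log S_n(G)\le\boldsymbol E\log\frac{L_G(Y_1^j)}{Q(Y_1^j)}+c\log\frac nj.\tag{4}$$

Moreover,

$$S_n(G)\le(n/j)^cS_j(G),\tag{5}$$

$$\log S_n(G)\le c\,(1+\log n),\tag{6}$$

and, for every distribution $p$ on $\mathcal A$,

$$\sum_{y\in\mathcal A^n}\sqrt{L_G(y)\,p(y)}\le e^c.\tag{7}$$

*Proof of Lemma 2:* Let $Y_1^n$ have any exchangeable law under which $L_G(Y_1^n)>0$. Put $\ell=n^{-1}\boldsymbol E\log L_G(Y_1^n)$ and $H_k=H(Y_k|Y_1^{k-1})$.

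Conditionally on the letter counts of $Y_1^n$, the sample $Y_1^k$ is exchangeable and $\log f(Y_k)$ has mean $n^{-1}\log f(Y_1^n)$. Apply a nearly minimax estimator of size $k$ to each conditional law, take the supremum over $f\in G$, and average over the counts. No estimator has expected logarithmic loss below $H_k$, so

$$\ell+H_k\le c/k,\qquad 1\le k\le n.\tag{8}$$

The same conditioning gives $j\ell\le\boldsymbol E\log L_G(Y_1^j)$.

Under $Q$ we have $\log S_n(G)=\sum_{k\le n}(\ell+H_k)$. Applying (8) to all terms gives (6), and applying it to those with $k>j$ gives (4). Jensen's inequality then gives (5).

For (7), let $Z$ be the sum, assumed positive, and use the exchangeable law $\sqrt{L_G\,p}/Z$. With $\ell'=\boldsymbol E\log p(Y_1)$,

$$\log Z=\tfrac n2(\ell+\ell')+\sum_kH_k.$$

Choose weights $w_k\in[0,1]$ with sum $n/2$ that vanish for $k\le n/2$. By (8) and $H_k\le-\ell'$, we have $H_k\le w_k(c/k-\ell)-(1-w_k)\ell'$. Hence $\log Z\le\sum_kw_kc/k\le c$. □

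The second lemma holds for every model. It combines rejection sampling with the fact that a channel cannot increase a Shtarkov sum, which is the data-processing inequality for maximal leakage [15].

*Lemma 3:* If $t:\mathcal A\to(0,\infty)$ satisfies $\max t\le2\min t$, then

$$\sum_{y\in\mathcal A^n}L_G(y)\prod_{i=1}^nt(y_i)\le2S_{2n}(G)\sup_{f\in G}f[t]^n.$$

*Proof of Lemma 3:* Rescale $t$ so that $1/2\le t\le1$. Given $z\in\mathcal A^{2n}$, keep each letter $z_i$ independently with probability $t(z_i)$. Let $W(y|z)$ be the probability that at least $n$ letters are kept and that the first $n$ of them form $y$. For $f\in G$,

$$\sum_zf(z)W(y|z)=\Pr\{\mathrm{Bin}(2n,f[t])\ge n\}\prod_{i=1}^n\frac{f(y_i)t(y_i)}{f[t]}.$$

The binomial probability is at least $1/2$. Bound $f(z)$ by $L_G(z)$, take the supremum over $f$, and sum over $y$, using $\sum_yW(y|z)\le1$. □

### B. Small Balls

*Lemma 4:* Assume the hypothesis of a). Let $n\le m$ and $R\ge c$, and let $G$ be a ball of radius $r$ with $nr^2\le R$. Then

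$$\log S_n(G)\le C_1c\log R.$$

*Proof of Lemma 4:* Let $k=\lceil100R\rceil$. If $n<k$, use (6). Otherwise put $j=\lfloor n/k\rfloor$ and $\sigma=\log S_{jk}(G)$. Since $jk\ge n/2$, (5) gives $\log S_n(G)\le\sigma+c\log2$.

Let $p$ be the center of the ball, and let

$$E=\{y\in\mathcal A^j:L_G(y)>100e^{2c}p(y)\}.$$

By (7), $p^{\otimes j}(E)\le1/10$. For $f\in G$, the total variation distance between $f^{\otimes j}$ and $p^{\otimes j}$ is at most $\sqrt j\,r\le1/10$. Thus $f^{\otimes j}(E)\le1/5$.

Draw a word of length $jk$ from $Q=L_G/S_{jk}(G)$ and cut it into $k$ pieces of length $j$. Let $M$ be the number of pieces in $E$. Apply Lemma 3 on the alphabet $\mathcal A^j$ with $t=1+\mathbf 1_E$, and then (5):

$$\boldsymbol E\,2^M\le2\,\frac{S_{2jk}(G)}{S_{jk}(G)}\Big(\frac65\Big)^k\le2^{1+c}\Big(\frac65\Big)^k.$$

By Jensen's inequality and exchangeability,

$$Q(Y_1^j\in E)=\frac{\boldsymbol EM}k\le\frac{1+c}k+\log_2\frac65\le\frac12.$$

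Consider the distribution $V=\frac12\big(p^{\otimes j}+L_G/S_j(G)\big)$ on $\mathcal A^j$. Outside $E$ we have $L_G\le200e^{2c}V$, and everywhere $L_G\le2e^\sigma V$. Since $\boldsymbol E\log(V/Q)(Y_1^j)\le0$, inequality (4) yields

$$\sigma\le\log200+2c+\sigma/2+c\log k.$$

Solving for $\sigma$ proves the lemma. □

Now fix $\rho=C_2c\log c$, with $C_2$ large enough that $\rho\ge4c$ and $C_1c\log(8\rho)\le\rho/4$. For a ball $G$ of radius $r$, Lemma 4 gives

$$S_n(G)\le e^{\rho/4}\qquad\text{whenever }n\le m\text{ and }nr^2\le8\rho.\tag{9}$$

Put $\varepsilon_0=\sqrt{\rho/m}$.

*Lemma 5:* For $\varepsilon\ge\varepsilon_0$, every ball of radius $2\varepsilon$ is covered by at most $e^\rho$ balls of radius $\varepsilon$.

*Proof of Lemma 5:* Since $h\le\sqrt2$, we may assume $\varepsilon<\sqrt2$. Let $n=\lceil\rho/\varepsilon^2\rceil\le m$. Then $n(2\varepsilon)^2\le8\rho$, so (9) applies to the given ball $G$.

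Suppose $f_1,\dots,f_M\in G$ are at mutual distances greater than $\varepsilon$. For $i\ne j$,

$$\sum_{y\in\mathcal A^n}\min(f_i(y),f_j(y))\le\big(1-h(f_i,f_j)^2/2\big)^n\le e^{-\rho/2}.$$

Nonnegative numbers satisfy $\max_ix_i\ge\sum_ix_i-\sum_{i<j}\min(x_i,x_j)$. Hence $S_n(G)\ge M-M^2e^{-\rho/2}/2$. If $M=\lfloor e^{\rho/2}\rfloor$, this is at least $M/2$, which exceeds $e^{\rho/4}$ because $\rho\ge8$. This contradicts (9). A maximal separated subset of $G$ therefore has fewer than $e^{\rho/2}$ points, and it provides the cover. □

### C. Proof of Theorem 2 a)

The argument follows the pattern of Le Cam and Birgé [16], which combines local covering numbers with tests between balls. The test function $\psi$ is that of Baraud and Birgé [17].

Let $(p_i)$ be a maximal subset of $\mathcal F$ with mutual distances greater than $r=2\varepsilon_0$. Let $G_i$ be the ball of radius $r$ around $p_i$, and let $g_i=\sqrt{L_{G_i}}$, a vector indexed by $\mathcal A^m$. The balls cover $\mathcal F$, so $T_m\le\sum_ig_ig_i^\top$ entrywise. The latter matrix has the same norm as the Gram matrix of the $g_i$. Therefore

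$$\lambda_m\le\max_i\sum_j\langle g_i,g_j\rangle.\tag{10}$$

Fix $i,j$ and write $h=h(p_i,p_j)$. Define

$$\psi=\frac{\sqrt{p_j}-\sqrt{p_i}}{\sqrt{p_j}+\sqrt{p_i}},$$

with $0/0=0$. Then $|\psi|\le1$, $p_j[\psi]-p_i[\psi]=h^2$, and $\|\sqrt{p_i}\,\psi\|_2\le h$. For $f\in G_i$, write $f-p_i=(\sqrt f-\sqrt{p_i})^2+2\sqrt{p_i}(\sqrt f-\sqrt{p_i})$. The Cauchy–Schwarz and triangle inequalities give

$$|f[\psi]-p_i[\psi]|\le r^2+2rh,\qquad f[\psi^2]\le(r+h)^2.$$

The same bounds hold for $f'\in G_j$, with $p_j$ in place of $p_i$. Let $t=e^{\psi/8}$. As $e^z\le1+z+z^2$ for $|z|\le1$,

$$\log f[t]+\log f'[1/t]\le\frac{-h^2+2r^2+4rh}8+\frac{(r+h)^2}{32}\le3r^2-\frac{h^2}{32}.$$

The last step uses $4rh\le h^2/4+16r^2$ and $(r+h)^2\le2r^2+2h^2$.

By (5) and (9), $2S_{2m}(G_i)\le2^{1+c}e^{\rho/4}\le e^\rho$. Lemma 3 applies to both $t$ and $1/t$. Since $mr^2=4\rho$,

$$\langle g_i,g_j\rangle\le\Big(\sum_yL_{G_i}(y)\prod_lt(y_l)\Big)^{1/2}\Big(\sum_yL_{G_j}(y)\prod_l\frac1{t(y_l)}\Big)^{1/2}\le e^{7\rho-mh^2/64}.$$

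A ball of radius $\varepsilon_0$ contains at most one $p_j$. Iterating Lemma 5 shows that at most $e^{(k+1)\rho}$ indices $j$ satisfy $2^k\varepsilon_0<h(p_i,p_j)\le2^{k+1}\varepsilon_0$. Thus (10) gives

$$\lambda_m\le e^{7\rho}+\sum_{k\ge1}e^{\rho(k+8-4^{k-3})}\le e^{11\rho}.$$

By Theorem 1, $r_N\le11\rho/m\le33\rho/N$. □

### D. Proof of Theorem 2 b)

Write $c=2^{J+1}$, $m=N-1$, and $\eta=2^J/m\le1/2$. Take a complete binary tree of depth $J$. A *labeling* attaches $2^{J-j}$ bits to each node of depth $j$, hence $2^J$ bits to each level.

A letter is either a blank, or a leaf together with labels for the nodes on its path from the root. Each labeling defines one distribution of the model. It emits a blank with probability $1-\eta$, and otherwise a uniformly chosen leaf with the correct labels.

Consider the estimator that uses the known probabilities of the blank and the leaves, copies the labels of nodes already seen, and predicts all other bits uniformly. Take $n$ letters consistent with a labeling. When letter $i$ is predicted from the others, the excess loss is $\log2$ times the number of bits at nodes visited by that letter alone.

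These nodes, if there are any, form a final segment of its path. If the segment starts at depth $j_i$, it carries fewer than $2^{J+1-j_i}$ bits. No starting node is an ancestor of another, so $\sum_i2^{-j_i}\le1$ by Kraft's inequality. The $n$ excess losses thus sum to at most $c$, and exchangeability gives $e_n\le c/n$.

On the other hand, $\lambda_m$ is at least the Euclidean norm of the row of $T_m$ indexed by the all-blank word. Hence

$$\lambda_m^2\ge(1-\eta)^mS_m(\mathcal F).$$

Here $S_m(\mathcal F)=\boldsymbol E\,2^B$, where $B$ is the number of bits at the nodes visited in $m$ independent draws. Each node is visited with probability at least $1-1/e$, so $\log S_m(\mathcal F)\ge0.43(J+1)2^J$. Also $(1-\eta)^m\ge4^{-2^J}$. For $J+1\ge8$ we obtain

$$\log\lambda_m\ge\frac c4\big(0.43(J+1)-1.39\big)\ge\frac{c\log c}{11},$$

and Theorem 1 concludes the proof. □

## V. Aggregation of Context Trees for Stationary Data

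With contexts a new difficulty appears: a node may be almost absent from one block and frequent in the next. In this section $(X_t,Y_t)$ is any stationary process of pairs, such as the successive windows of a text, and $N=2m$.

### A. The Estimator

Fix a tree $\mathcal S$. For a node $s$, let $\mu(y)$ count the times $t\le m$ with $s(X_t)=s$ and $Y_t=y$, and let $\nu=\sum_y\mu(y)$. In the second block, the *discounted Laplace rule* predicts a letter at node $s$ by

$$\frac{\beta\mu(y)+n(y)+1}{\beta\nu+n+a}.\tag{11}$$

Here $n(y)$ and $n$ are the counts collected so far at that node in the second block. The likelihood of the first block is thus raised to the power $\beta$, as in Gibbs estimators [1], [6] and power priors [18].

Let $Q_{\mathcal S,s,\beta}$ be the product of the probabilities (11) over the visits to $s$ in the second block. For $0\le j\le\lceil\log_2m\rceil$, let $\beta_j=2^{-j}/9$, and let $w_j$ be probability weights proportional to $2^{-j}$. Set

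$$Q=\sum_{\mathcal S}\pi(\mathcal S)\prod_{s\in\mathcal S}\sum_jw_jQ_{\mathcal S,s,\beta_j}.\tag{12}$$

This is a mixture of sequential predictors. It therefore factorizes into conditional probabilities that use only the past and the current context. Our estimator $q$ is the one obtained from (12) by Lemma 1. It uses no knowledge of the process.

Let $\nu_n(s)$ be the number of $t\le n$ with $s(X_t)=s$. Define

$$\gamma(x)=\log\Big(1+\frac{a-1}x\Big),\qquad\Lambda(n)=\sum_{k=1}^n\gamma(k)=\log\binom{n+a-1}{a-1}.$$

The number $\Lambda(n)$ is the worst-case regret of the Laplace code on $n$ letters. Its expected increase over the second block, summed over the nodes, is

$$\Gamma_m(\mathcal S)=\sum_{s\in\mathcal S}\boldsymbol E\big[\Lambda(\nu_{2m}(s))-\Lambda(\nu_m(s))\big].$$

This depends only on the law of the contexts.

*Theorem 3:* For every stationary process, the estimator $q$ of size $2m$ satisfies

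$$R_P(q)\le\inf_{\mathcal S,\theta}\Big\{R_P(P_{\mathcal S,\theta})+\frac{44\,\Gamma_m(\mathcal S)+|\mathcal S|(1+\log a)}m\Big\}.$$

*Proposition 1:* For every stationary process and every tree:

a) $\Gamma_m(\mathcal S)\le d(\mathcal S)\log(m+1)$.

b) If $X_1^{2m}$ is exchangeable, then $\Gamma_m(\mathcal S)\le d(\mathcal S)\log2$.

c) If $\mathrm{Var}\,\nu_m(s)\le\tau\,\boldsymbol E\nu_m(s)$ for all $s\in\mathcal S$, then $\Gamma_m(\mathcal S)\le d(\mathcal S)\log(2+2\tau)$.

d) For every $J\ge1$, $\sum_{j=0}^{J-1}\Gamma_{2^j}(\mathcal S)\le d(\mathcal S)\log(2^J+1)$.

*Remark 4:* Parts a) and b) recover the orders of the coding bound and of the first bound in [1, Theorem 4]. In c), $\tau$ is a variance-to-mean ratio, which measures how strongly the visits cluster. It enters only through its logarithm. Part d) shows that, for each process and tree, the remainder is $O(d(\mathcal S)/N)$ at most dyadic sample sizes.

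### B. Proofs

For a nonnegative vector $x$ with sum $|x|$, define

$$\mathrm{Ent}(x)=\sum_yx(y)\log\frac{|x|}{x(y)}=\min_\theta\sum_yx(y)\log\frac1{\theta(y)}.$$

The likelihood ratio statistic for comparing two samples is

$$K(x,x')=\mathrm{Ent}(x+x')-\mathrm{Ent}(x)-\mathrm{Ent}(x').$$

*Lemma 6:* Let $\mu,\mu'$ be nonnegative vectors with sums $\nu,\nu'$. If $0\le9\beta\nu\le\min(\nu,\nu')$, then $K(\beta\mu,\mu')\le K(\mu,\mu')/2$.

*Proof of Lemma 6:* We may assume $u=\min(\nu,\nu')>0$. Put $p=\mu/\nu$ and $p'=\mu'/\nu'$. The function

$$k(x)=K(xp,\mu')=\min_\theta\{x\,\mathrm{KL}(p\|\theta)+\nu'\,\mathrm{KL}(p'\|\theta)\}$$

is nondecreasing, so it suffices to show $k(u/9)\le k(u)/2$.

At $x=u$ the minimizer is $\theta=wp+(1-w)p'$, with $w=u/(u+\nu')\le1/2$. Let $\tilde\theta=(\theta+p')/2$. By convexity, $\mathrm{KL}(p'\|\tilde\theta)\le\mathrm{KL}(p'\|\theta)/2$. Coordinatewise, $\tilde\theta\ge\theta/2$ and $|\tilde\theta-p|\le\frac32|\theta-p|$. The identity

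$$\mathrm{KL}(p\|\theta)=\sum_{y:\,\theta(y)>0}(\theta(y)-p(y))^2\int_0^1\frac{z\,dz}{(1-z)p(y)+z\theta(y)}$$

then gives $\mathrm{KL}(p\|\tilde\theta)\le\frac92\mathrm{KL}(p\|\theta)$. Use $\tilde\theta$ in the minimum defining $k(u/9)$. □

*Proof of Theorem 3:* Fix $(\mathcal S,\theta)$ of finite risk and a node $s$. Let $\mu,\mu'$ be its count vectors in the two blocks, with sums $\nu,\nu'$.

Consider one step of (11), with current vector of discounted counts $x$. Adding a letter $y$ increases $\mathrm{Ent}(x)$ by at least $\log\frac{|x|+1}{x(y)+1}$, because $z\log(1+1/z)$ is increasing. The loss at that step is $\log\frac{|x|+a}{x(y)+1}$, which is therefore at most this increase plus $\gamma(|x|+1)$. Summing over the visits,

$$-\log Q_{\mathcal S,s,\beta}\le\mathrm{Ent}(\mu')+K(\beta\mu,\mu')+\sum_{k=1}^{\nu'}\gamma(\beta\nu+k).\tag{13}$$

Put $u=\min(\nu,\nu')$, $v=\max(\nu,\nu')$, and $G=\Lambda(u+v)-\Lambda(u)$. Suppose $\nu'\ge1$, and take the least $j\ge0$ with $2^{-j}\nu\le\nu'$. Then $u/18\le\beta_j\nu\le u/9$, so Lemma 6 applies. Since $\gamma$ is decreasing and $\gamma(x/18)\le18\gamma(x)$, the sum in (13) is at most $18G$.

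The weight of this $j$ costs $\log(1/w_j)\le(j+1)\log2$, and we claim that this is at most $4G$. Since $a\ge2$, we have $G\ge\log(1+v/(u+1))\ge\log(3/2)$, which settles the case $j=0$. If $j\ge1$, then $u=\nu'\ge1$ and

$$2^{j+1}\le4v/u\le\big(1+v/(2u)\big)^4\le e^{4G}.$$

We have proved

$$-\log\sum_jw_jQ_{\mathcal S,s,\beta_j}\le\mathrm{Ent}(\mu')+\tfrac12K(\mu,\mu')+22G.\tag{14}$$

This also holds when $\nu'=0$, as the left-hand side is then zero.

Let $\Phi(x)=-\sum_yx(y)\log\theta_s(y)-\mathrm{Ent}(x)$. The variational form of $\mathrm{Ent}$ gives $K(\mu,\mu')\le\Phi(\mu)+\Phi(\mu')$. By (14), the loss at node $s$ in the second block exceeds that of $\theta_s$ by at most

$$\tfrac12\Phi(\mu)-\tfrac12\Phi(\mu')+22G.$$

By stationarity, $\mu$ and $\mu'$ have the same law, so the first two terms cancel in expectation. Furthermore,

$$G\le[\Lambda(\nu+\nu')-\Lambda(\nu)]+[\Lambda(\nu+\nu')-\Lambda(\nu')],$$

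and both brackets have the same mean. Sum over the nodes, add the cost (2) of selecting $\mathcal S$ in (12), and apply Lemma 1. □

*Proof of Proposition 1:* For $n'\ge n$,

$$\Lambda(n')-\Lambda(n)=\sum_{i=1}^{a-1}\log\frac{n'+i}{n+i}\le(a-1)\log\frac{n'+1}{n+1}.\tag{15}$$

This gives a), and also d), where the sum telescopes. For b), exchangeability gives

$$\boldsymbol E[\Lambda(\nu_t(s))-\Lambda(\nu_{t-1}(s))]=\frac1t\boldsymbol E[\nu_t(s)\gamma(\nu_t(s))]\le\frac{a-1}t,$$

with $0\cdot\gamma(0)=0$. Sum this over $m<t\le2m$.

For c), let $W=\nu_m(s)+1$ and $w=\boldsymbol EW$. Then

$$\boldsymbol E\frac wW=1+\boldsymbol E\frac{(W-w)^2}{wW}\le1+\tau.$$

Jensen's inequality gives $\boldsymbol E\log(w/W)\le\log(1+\tau)$ and $\boldsymbol E\log(\nu_{2m}(s)+1)\le\log(2w)$. Insert both bounds in (15). □

## VI. A Lower Bound for Every Design

We now regard the contexts as covariates, as in [1]. The quantity $\Gamma_m(\mathcal S)$ is then necessary under each stationary design, even if the design law and the tree are known and the model is correct.

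*Theorem 4:* Fix a tree $\mathcal S$ and a stationary law for $(X_t)$. Under $P_\theta$, let the letters be independent given $(X_t)$, with laws $\theta_{s(X_t)}$. Every estimator $q$ of size $m+1$ satisfies

$$\sup_\theta\Delta_{P_\theta}(q,P_{\mathcal S,\theta})\ge\frac1{4m}\max\Big\{\frac{\Gamma_m(\mathcal S)}{1+\log a},\ \Gamma_m(\mathcal S)-d(\mathcal S)\Big\}.$$

*Remark 5:* The logarithm of $\tau$ in Proposition 1 c) cannot be avoided when $s(\cdot)$ takes at least two values. Cut time into runs of integer length $\tau\le m/4$, with a uniform phase. Send each run independently to a node $s$ with probability $\tau/m$, and otherwise to a second fixed node. The hypothesis of c) holds. With probability at least $(3/4)^6(1-e^{-1/2})>1/15$, node $s$ is absent from the first block and receives a full run in the second. Hence $\Gamma_m(\mathcal S)\ge\Lambda(\tau)/15$.

*Proof of Theorem 4:* Draw the $\theta_s$ independently and uniformly from the simplex. Given the observations, and with $s=s(X_{m+1})$, the posterior of $\theta_s$ is a Dirichlet law. Its parameters are integers $\alpha_y\ge1$ with sum $\alpha=\nu_m(s)+a$.

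The best prediction is the posterior mean. By the standard formula for $\boldsymbol E[\theta_s(y)\log\theta_s(y)]$, its posterior risk is

$$\sum_y\frac{\alpha_y}\alpha\big(\zeta(\alpha_y)-\zeta(\alpha)\big),\qquad\zeta(n)=\sum_{i=1}^n\frac1i-\log n.$$

We have $\zeta(n)-\zeta(n+1)\ge\frac1{2(n+1)^2}\ge\frac14\big(\frac1n-\frac1{n+1}\big)$. The posterior risk is therefore at least $(a-1)/(4\alpha)$.

By stationarity, we can move the prediction time to any $t\in\{m+1,\dots,2m\}$. The count of $s$ in the $m$ preceding steps is then at most $\nu_{t-1}(s)$. Averaging over $t$, the Bayes risk is at least

$$\frac1{4m}\sum_{s\in\mathcal S}\boldsymbol E\sum_{k=\nu_m(s)+1}^{\nu_{2m}(s)}\frac{a-1}{k+a-1}.\tag{16}$$

For $z\ge1$ we have $\log z\le(1-1/z)(1+\log z)$. Taking $z=1+(a-1)/k\le a$ shows that each term of the inner sum is at least $\gamma(k)/(1+\log a)$. This gives the first bound.

For the second, write $n=\nu_m(s)$ and $n'=\nu_{2m}(s)$. The inner sum in (16) is at least $(a-1)\log\frac{n'+a}{n+a}$. In the identity in (15), use $\frac{n'+i}{n+i}\le\frac ai\cdot\frac{n'+a}{n+a}$ and $\prod_{i<a}(a/i)\le e^{a-1}$. This shows that the inner sum is at least $\Lambda(n')-\Lambda(n)-(a-1)$. □

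## VII. Conclusion

For memoryless models, the minimax excess risk over stationary sources is given by one eigenvalue, up to a factor two in the sample size. Every bound $c/n$ valid for exchangeable samples survives under stationarity at a price $O(\log c)$, and this price is sharp. For context trees, the extra cost of dependence is governed by the clustering of the visits to the nodes.

The upper bounds share one mechanism. The code for a block pays for the atypical behavior of the preceding block and gains from that of the current one. Stationarity makes the two amounts equal on average, so no mixing condition is needed.

All our bounds hold in expectation, and we have not optimized the constants. The estimator of Theorem 1 is not computationally efficient in general. We leave open whether an eigenvalue formula without a boundary term exists for models with memory.
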